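# One Failure or Exponentially Many? Negative Demonstrations from an Unknown Logger

Claude

*Autonomous unpublished manuscript*

## Abstract

A failure log reflects both the reward that selected its trajectories and the policy that proposed them. What does it reveal when that policy is unknown? We study negative-rational selection in a finite irreducible MDP with known dynamics and an arbitrary history-dependent logger. For any two rewards with different optimal policies, the sign of one margin separates two regimes. When it is negative, a single trajectory distinguishes the rewards against every logger. When it is positive, the number required is exponential in the effective horizon. For telling failures from successes, we determine the critical selection strength and the exact exponent at every strength. For policy recovery over a compact linear reward class, we determine the exact exponent under normalized features. The lower bounds come from loggers that use selection to manufacture luck and then steer their return to a preset value. The upper bounds reweight transitions and never estimate the logger.

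## 1 Introduction

Incident archives often outlive the controllers that filled them. The environment may be well modeled while the operators, their rules, and their memory are undocumented. Anonymous (2027) shows that failure frequencies reveal reward contrasts when a *known* reference law is tilted toward low returns, and that an unrestricted unknown reference can explain away every reward.

A reference generated by a policy is not unrestricted, however. The logger chooses actions, while the environment chooses their consequences. Retaining poor outcomes also retains unlucky transitions, and known dynamics make this excess measurable. A logger with memory can work against this evidence. It can offset luck through later actions, or behave well after unwanted transitions so that those episodes are rarely retained.

We ask: *how many failures are needed to choose between rewards when the logger may be any policy?* Our contributions are:

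- **Identification.** A comparison of cycle means decides, apart from ties, whether some logger can confound two rewards (Theorem 1).
- **A dichotomy.** Apart from ties in an explicit margin, rewards with different optimal policies are separated by one trajectory or require exponentially many (Theorem 2).
- **An exact phase diagram.** For a reward against its negative, we find the threshold and the exponent (Theorem 3). On the hard instances, revealing the logger reduces the requirement to three trajectories (Proposition 1).
- **Policy recovery.** A procedure that needs no reference law attains the optimal exponent under normalized features (Theorem 4).

Section 2 reviews earlier work. Section 3 treats identification, Section 4 treats sample complexity, and Section 5 solves an example. Appendix A contains the proofs.

## 2 Related work

**Selection and luck.** Our observation model is that of Anonymous (2027), whose recovery bound requires the reference law. Conditioning on outcomes is known to distort transitions, usually as an obstacle to control (Levine, 2018; Paster et al., 2022; Russo, 2026). Genetics uses such distortion as evidence: the transmission disequilibrium test compares affected children with known Mendelian probabilities (Spielman et al., 1993). That is a one-step antecedent of our tests, with no controller able to respond to chance.

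**History-dependent logging.** Zhang & Jiang (2025), Jajoo (2026), and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation in specially constructed partially observed environments. Here states are observed and dynamics are known. Our exponents are computed for each given MDP. Adversarial hypothesis testing (Brandão et al., 2020) allows adaptive sources, but not selection on the completed trajectory.

**Tools from control and games.** We use risk-sensitive eigenfunctions (Howard & Matheson, 1972) and the method of types. Lemma 1 is a version of known vanishing-discount limits (Menaldi & Robin, 2005; Cavazos-Cadena & Hernández-Hernández, 2018). Offsetting earlier gains appears in variance minimization (Mannor & Tsitsiklis, 2011). Enforcing a path by threats is borrowed from folk theorems (Fudenberg & Maskin, 1986), and level-dependent tilting from ruin theory (Asmussen & Nielsen, 1995).

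## 3 Problem formulation and the limit of confounding

**Decision model.** Fix finite state and action sets and a known kernel $P$. We assume that every deterministic stationary policy induces an irreducible chain. Write $H=1/(1-\gamma)$ and
$$R_r(\tau)=H^{-1}\sum_{t\ge0}\gamma^t r(s_t,a_t).$$
All limits take $H\to\infty$ with $P$ and the rewards fixed.

**Observation model.** A *logger* $b$ consists of an initial distribution and a randomized history-dependent policy. Its trajectory law is $\mathbb P_b$. The learner receives independent draws from
$$q_{r,b}(d\tau)\ \propto\ e^{-\beta HR_r(\tau)}\,\mathbb P_b(d\tau).\tag{1}$$
This is the negative-rational law with reference $\mathbb P_b$. The strength $\beta>0$ is known, and is fixed except in Theorem 4. Let $n^*(r,r')$ be the smallest sample size at which some test chooses between $r$ and $r'$ with error at most $1/4$, for both rewards and every logger.

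**Control against luck.** For a reward $u$ and a deterministic stationary policy $\pi$, define
$$g_\pi(\lambda)=\lambda^{-1}\log\operatorname{sp}\big[e^{\lambda u(s,\pi(s))}P(s'\mid s,\pi(s))\big]_{s,s'},$$
where $\operatorname{sp}$ is the spectral radius. By Perron–Frobenius theory, $\lambda g_\pi(\lambda)$ is convex and analytic. Thus $g_\pi$ is analytic and nondecreasing, and $g_\pi(0)$ is the average reward. Its limits at $+\infty$ and $-\infty$ are the largest and smallest cycle means of $u$ in the chain. For $\lambda\in[0,\infty]$, put
$$\mathrm{lo}_u(\lambda)=\min_\pi g_\pi(\lambda),\qquad \mathrm{hi}_u(\lambda)=\max_\pi g_\pi(-\lambda)=-\mathrm{lo}_{-u}(\lambda).\tag{2}$$
These measure how low or high a logger can hold the reward rate against opposing luck of strength $\lambda$.

**Definition 1.** *A reward $u$ is* controllable *if $\mathrm{lo}_u(0)<\mathrm{hi}_u(0)$. It is* exposed *if $\mathrm{lo}_u(\infty)>\mathrm{hi}_u(\infty)$, and* hidden *if $\mathrm{lo}_u(\infty)<\mathrm{hi}_u(\infty)$. Two rewards* conflict *if each has a unique average-optimal deterministic stationary policy and these policies differ.*

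Conflicting rewards are controllable, and so is their difference.

### 3.1 What an unknown logger can conceal

**Theorem 1 (Identification without a reference).** *Let $u=r'-r$. For all sufficiently large $H$:*

1. *if $u$ is exposed, then $q_{r,b}\ne q_{r',b'}$ for all loggers $b,b'$;*
2. *if $u$ is hidden, then $q_{r,b}=q_{r',b}$ for some logger $b$.*

Suppose that actions change transition probabilities but not their support, and that every state has a self-loop. Then every nonconstant state reward is exposed, so failures identify it without a reference. A nonconstant reward depending only on the action is always hidden.

## 4 Sample complexity from selected luck

### 4.1 One trajectory or exponentially many

A *flow* $\nu$ is a distribution on possible transitions $(s,a,s')$ whose first and last marginals agree. Its cost in luck is the continuous convex function
$$K(\nu)=\sum_{s,a,s'}\nu(s,a,s')\log\frac{\nu(s'\mid s,a)}{P(s'\mid s,a)}\ \ge 0.$$
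Index time by the remaining selection strength $w=\beta\gamma^t$. A *profile* is a measurable family of flows $(\nu_w)_{0<w\le\beta}$. Its *slack* under $r$ is
$$\sigma_r(w)=\int_0^w\Big[\mathrm{hi}_r(z)-\langle\nu_z,r\rangle-\frac{K(\nu_z)}z\Big]dz.\tag{3}$$
To exponential order, $e^{H\sigma_r(w)}$ compares the retained weight of following the profile from $w$ onward with the least retained weight that any logger can achieve. Negative slack makes the profile rare in every failure log. Positive slack lets a logger enforce it, by avoiding retention after each deviation. Define
$$\Delta_\beta(r,r')=\sup_{\text{profiles}}\ \inf_{0<w\le\beta}\frac{\min\{\sigma_r(w),\sigma_{r'}(w)\}}{w}.\tag{4}$$
This concave maximization does not involve $H$, and its value is nonincreasing in $\beta$.

**Theorem 2 (Dichotomy).**

1. *If $\Delta_\beta(r,r')<0$, a test using the first $O(H)$ steps of one trajectory has error $e^{-\Omega(H)}$, uniformly over loggers.*
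2. *If $\Delta_\beta(r,r')>0$ and $r'-r$ is controllable, then $n^*(r,r')\ge e^{\Omega(H)}$.*

Every conflicting pair falls in the second case for small $\beta$. To see this, use the constant profile averaging the stationary flows of the two optimal policies. It has $K=0$ and is strictly suboptimal for both rewards.

### 4.2 Failures versus successes

The law $q_{-r,b}$ is the positive channel for $r$. Testing $r$ against $-r$ therefore asks whether an archive contains failures or successes. For exposed $r$, let $\beta_c\ge0$ be the largest solution of
$$\int_0^{\beta_c}(\mathrm{hi}_r-\mathrm{lo}_r)=0,$$
and for $\beta\ge0$ define
$$C_\beta(r)=\sup_{\lambda,\mu>\beta}\ \frac{\lambda\int_0^\mu\mathrm{hi}_r-\mu\int_0^\lambda\mathrm{lo}_r}{\lambda+\mu}.\tag{5}$$

**Theorem 3 (Exact exponent).** *If $r$ is exposed, then for every $\beta>0$,*
$$\lim_{H\to\infty}H^{-1}\log n^*(r,-r)=\max\{C_\beta(r),0\}<\infty.$$
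*The limit is positive exactly when $\beta<\beta_c$. For $\beta>\beta_c$, thresholding one trajectory's return has error $e^{-\Omega(H)}$. Moreover, $\beta_c>0$ if and only if $r$ is controllable.*

The exponential phase thus exists exactly when the choice of policy affects average reward. Its cost comes from not knowing the logger.

**Proposition 1 (The value of recording the logger).** *Let $r$ be exposed, $\beta<\beta_c$, and $\varepsilon>0$. For large $H$ there are loggers $b,b'$, with all action probabilities bounded below independently of $H$, such that*
$$\mathrm{TV}(q_{r,b},q_{-r,b'})\le e^{-H(C_\beta(r)-\varepsilon)}.$$
*If the learner is told which of $b,b'$ was used, three trajectories distinguish $r$ from $-r$ with error below $1/4$.*

### 4.3 Policy recovery

Let $r_\theta=\theta^\top\phi$, with $\theta$ in a compact set $\Theta$. Assume that each $r_\theta$ has a unique average-optimal deterministic stationary policy $\pi_\theta$, which is then also discount-optimal for large $H$. Assume that some pair conflicts, and that every conflicting pair has an exposed difference. Set
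$$C_*=\sup_{\pi_\theta\ne\pi_{\theta'}}C_0(r_{\theta'}-r_\theta),\qquad D=\max_\theta\,(\max r_\theta-\min r_\theta).$$
Let $n^*(\Theta)$ be the sample size needed to output $\pi_\theta$ with probability $3/4$, for every $\theta$ and every logger.

**Theorem 4 (Policy recovery).** *We have $0<C_*<\infty$. If $\beta=\beta_H$ is bounded and $\liminf\beta H>0$, then*
$$C_*-\beta D-o(1)\ \le\ H^{-1}\log n^*(\Theta)\ \le\ C_*+o(1).$$

Normalizing trajectory features to bounded norm corresponds to $\beta\asymp1/H$. In that case $n^*(\Theta)=e^{(C_*+o(1))H}$.

## 5 A solved example

Let states and actions be $\pm1$, and let $r(s)=s$. The next state equals the action except with slip probability $p<1/2$. Always choosing $-1$ attains the minimum in (2), so
$$\mathrm{lo}_r(\lambda)=-\mathrm{hi}_r(\lambda)=\lambda^{-1}\log\big(pe^\lambda+(1-p)e^{-\lambda}\big).$$
With $\lambda_0=\log\frac{1-p}{p}$, this gives $C_\beta=-\int_0^{\max\{\beta,\lambda_0\}}\mathrm{lo}_r$. Numerical integration at $p=0.1$ yields three regimes.

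| Selection strength | Trajectories needed |
|---|---|
| $0<\beta\le\lambda_0\approx2.20$ | $e^{(C_0+o(1))H}$, with $C_0\approx0.97$ |
| $\lambda_0<\beta<\beta_c\approx5.07$ | exponential, with exponent decreasing to zero |
| $\beta>\beta_c$ | one |

Throughout the first regime, stronger selection does not improve the exponent.

## 6 Conclusion

Known dynamics can replace a known reference in identifying reward from failures. The statistical price depends sharply on selection strength: it can be one trajectory or exponentially many.

These results are worst-case over loggers and assume irreducible, exactly known dynamics. We do not settle the ties $\mathrm{lo}_u(\infty)=\mathrm{hi}_u(\infty)$ and $\Delta_\beta=0$, or show that the latter occurs at only one $\beta$ for general pairs. The exact exponent for a general pair at fixed $\beta$ also remains open.

## A Proofs

We first record elementary facts and construct the two main tools, pacing loggers and probes. Auxiliary constants are always fixed before $H\to\infty$.

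**Mixtures and continuations.** Logger laws are characterized by the linear condition that each transition, given the past, follows $P$. They therefore form a convex set, as do the laws (1) for fixed $r$. Given the history through $s_t$, the continuation of a selected trajectory again follows (1), with strength $\beta\gamma^t$.

**Two-point bound.** Suppose $\mathbb P_b$ and $\mathbb P_{b'}$ agree on subsets of an event $G$ on which $R_{r'-r}$ is within $O(e^{-H^2})$ of a constant. Conditioned on $G$, the selected laws have density ratio $1+O(He^{-H^2})$. Since total variation is subadditive over samples,
$$\frac1{2n^*(r,r')}\le\mathrm{TV}(q_{r,b},q_{r',b'})\le q_{r,b}(G^c)+q_{r',b'}(G^c)+O(He^{-H^2}).\tag{6}$$

**Blocks.** A grid $\beta=w_0>\dots>w_k>0$ has mesh $\delta=\max_j\log(w_{j-1}/w_j)$. Block $j$ contains the times with $\beta\gamma^t\in(w_j,w_{j-1}]$. Its length is $N_j=H\log(w_{j-1}/w_j)+O(1)$, and its *type* $\hat\nu_j$ is its empirical distribution of transitions. Write $\hat\nu_w=\hat\nu_j$ on that interval. Over consecutive blocks and the corresponding range of $w$,
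$$\sum_t\beta\gamma^tr(s_t,a_t)+\sum_jN_jK(\hat\nu_j)=H\int\Big[\langle\hat\nu_w,r\rangle+\frac{K(\hat\nu_w)}w\Big]dw+O(\delta H)+O(1).\tag{7}$$
The times after block $k$ contribute between $Hw_k\min r$ and $Hw_k\max r$ to $\beta HR_r$, up to $O(1)$.

**The balance.** For a reward $u$ and target $m$, write $u_t=u(s_t,a_t)$, and set $x_0=m$ and $x_{t+1}=(x_t-u_t/H)/\gamma$. If $R^{(t)}$ is the normalized $u$-return from time $t$, then
$$R_u-m=\gamma^t(R^{(t)}-x_t),\qquad u_t-x_t=(H-1)(x_t-x_{t+1}).\tag{8}$$

### A.1 Three lemmas

We drop the subscript $u$ from $\mathrm{lo}$ and $\mathrm{hi}$. For each $\lambda>0$ there is a positive function $h_\lambda$ with
$$e^{\lambda u(s,a)}\sum_{s'}P(s'\mid s,a)h_\lambda(s')\ \ge\ e^{\lambda\,\mathrm{lo}(\lambda)}h_\lambda(s)\quad\text{for all }s,a,\tag{9}$$
with equality along a policy $\pi_\lambda$. Indeed, take a policy minimizing $g_\pi(\lambda)$ and its right Perron vector. If (9) failed at $(s,a)$, switch to $a$ at $s$. Pairing with the new positive left Perron vector would show that the spectral radius had decreased.

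**Lemma 1 (Least retention).** *For fixed $\lambda>0$ and every initial state,*
$$\inf_b\log\mathbb E_be^{\lambda HR_u}=H\!\int_0^\lambda\!\mathrm{lo}+o(H),\qquad \inf_b\log\mathbb E_be^{-\lambda HR_u}=-H\!\int_0^\lambda\!\mathrm{hi}+o(H).$$
*For any $\varepsilon>0$, each value is attained within $\varepsilon H$ by a logger with action probabilities bounded below independently of $H$.*

*Proof.* By (9), $h_w(s_N)\exp\{w\sum_{t<N}(u_t-\mathrm{lo}(w))\}$ is a submartingale under every logger and a martingale under $\pi_w$. Take a grid starting at $\lambda$, with mesh and $w_k$ at most $\delta$. Replace $\lambda\gamma^t$ by $w_j$ in block $j$, and by zero after block $k$. This changes the exponent by $O(\delta H)$. Conditioning block by block shows that the first infimum is
$$H\sum_jw_j\,\mathrm{lo}(w_j)\log(w_{j-1}/w_j)+O(\delta H)+O(1).$$
Let $H\to\infty$ and then $\delta\to0$. On a fixed grid, exploring uniformly with probability $\zeta$ costs a factor $1+O(\zeta)$ at each of $O(H)$ steps, which gives the last claim. Apply the argument to $-u$ for the second formula. □

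**Lemma 2 (Pacing).** *Fix $\lambda,\mu,\varepsilon>0$ and $0\le\beta'\le\min\{\lambda,\mu\}$. Put*
$$\psi(m)=\min\Big\{\int_0^\lambda(m-\mathrm{lo}),\ \int_0^\mu(\mathrm{hi}-m)\Big\}.$$
*For large $H$, uniformly over initial states and bounded $m$, some logger satisfies*
$$\mathbb E_b\big[e^{\beta'H|R_u-m|};\ |R_u-m|>e^{-H^2}\big]\le e^{-H(\psi(m)-\varepsilon)}.$$
*Its action probabilities are bounded below independently of $H$.*

*Proof.* Use Lemma 1, with tolerance $\varepsilon/3$, to choose $b_+$ nearly minimizing $\mathbb Ee^{\lambda HR_u}$ and $b_-$ nearly minimizing $\mathbb Ee^{-\mu HR_u}$. Restart at time zero and whenever the truth value of $x_t<m$ changes. At a restart, begin a fresh run of $b_+$ if $x_t<m$, and of $b_-$ otherwise.

Every restart has $x_t=m+O(1/H)$. By (8), a restart after time $2H^3$ forces $|R_u-m|\le e^{-H^2}$. Otherwise there is a last restart at some $t\le2H^3$.

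Suppose it starts $b_+$. The balance then stays below $m$, so letting time tend to infinity in (8) gives $R_u\ge m$. Hence
$$0\le R_u-m\le R^{(t)}-x_t.$$
On this event the continuation coincides with an uninterrupted run of $b_+$. Its contribution is therefore at most
$$O(1)\max_s\mathbb E_{s,b_+}e^{\lambda H(R_u-m)}\le e^{-H(\psi(m)-\varepsilon/2)}.$$
The case of $b_-$ is symmetric. Sum over $t$. □

**Lemma 3 (Probes).** *Let $y<\mathrm{lo}(\infty)$, $\varepsilon>0$, and $I(y)=\int_0^\infty(y-\mathrm{lo})_+$. For large $H$, there is a function $L$ of the first $O(H)$ steps such that, uniformly over loggers,*
$$0\le L\le e^{H(I(y)+\varepsilon)},\qquad R_u\ge y\ \text{ on }\{L>0\},\qquad 1-o(1)\le\mathbb E_bL\le1.$$

*Proof.* We modify the transitions so that they force a return of at least $y$, and take the likelihood ratio.

Let $\ell(x)$ be the length of $\{\lambda\ge0:\mathrm{lo}(\lambda)<x\}$. Then $I(y)=\int_{-\infty}^y\ell$, which is finite and continuous below $\mathrm{lo}(\infty)$. Choose $\eta>0$ with $y+3\eta<\mathrm{lo}(\infty)$. Set $y_j=y-j\eta$, and let $k\ge0$ be the first index with $y_k\le\min u$. Put $\lambda_j=\eta+\ell(y_j+2\eta)$, so that $\mathrm{lo}(\lambda_j)\ge y_j+2\eta$.

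Start the balance at $y$ and run stages $j=0,\dots,k-1$. Stage $j$ uses the kernel proportional to $P(s'\mid s,a)h_{\lambda_j}(s')$. It succeeds when $x_t\le y_{j+1}$. It fails, ending the construction, if first $x_t>y_j+\eta$ or $\lceil2H\rceil$ steps elapse.

Within the stage, $\mathrm{lo}(\lambda_j)\ge x_t+\eta$. If the stage lasts $N$ steps, (9) and (8) bound its likelihood ratio against $P$ by
$$\Gamma_j\le O(1)\exp\big\{\lambda_j[(H-1)(x_{\rm start}-x_{\rm end})-\eta N]\big\}.$$
We always have $x_{\rm start}-x_{\rm end}\le\eta+O(1/H)$, so $\Gamma_j=O(e^{\lambda_j\eta H})$. Either kind of failure gives $\Gamma_j=O(e^{-\lambda_j\eta H})$. By change of measure, failure has exponentially small probability under the modified transitions, whatever the logger.

Let $L=\prod_j\Gamma_j$ if all stages succeed, and $L=0$ otherwise. Then $\mathbb E_bL$ is the modified probability of success. On success the balance ends at or below $\min u$, so (8) gives $R_u\ge y$. Finally, $\sum_j\eta\lambda_j\le I(y+3\eta)+O(\eta)$ by monotonicity of $\ell$. Take $\eta$ small. □

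We call $L$ an *upper probe* at $y$. Applying the lemma to $-u$ gives a *lower probe*, supported on $\{R_u\le y\}$, at any $y>\mathrm{hi}(\infty)$.

### A.2 Proof of Theorem 1

Suppose $u$ is exposed. Take upper and lower probes $L_\pm$ at levels satisfying $\mathrm{hi}(\infty)<y_-<y_+<\mathrm{lo}(\infty)$. Equality of the selected laws would imply $d\mathbb P_{b'}=ce^{\beta HR_u}d\mathbb P_b$. Integrating the probes gives $1\ge\frac12ce^{\beta Hy_+}$ and $\frac12\le ce^{\beta Hy_-}$. These are incompatible for large $H$.

Suppose $u$ is hidden, and choose $\mathrm{lo}(\infty)<m<\mathrm{hi}(\infty)$. Use the restart rule of Lemma 2, with $b_+$ and $b_-$ the stationary policies attaining $\mathrm{lo}(\infty)$ and $\mathrm{hi}(\infty)$. Decomposing paths into cycles and summing by parts shows that every path of $b_+$ has return at most $\mathrm{lo}(\infty)+O(1/H)$. A last restart of $b_+$ would require a continuation return of at least $m-O(1/H)$, which is impossible. The same argument excludes a last restart of $b_-$. Restarts therefore never cease, so $R_u=m$ almost surely and $q_{r,b}=q_{r',b}$. □

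### A.3 Proof of Theorem 2

We use two estimates for a block of length $N$, conditional on any past.

- **(T1)** Under any logger, a given type $\hat\nu$ has probability at most $e^{-NK(\hat\nu)}$. Each path of that type is $e^{NK(\hat\nu)}$ times more likely under the kernel $\hat\nu(s'\mid s,a)$.
- **(T2)** Let $\nu$ be a flow that is positive on all possible transitions. Under the policy $\nu(a\mid s)$, the type is within $\eta$ of $\nu$ with probability at least $e^{-N(K(\nu)+O_\nu(\eta)+o(1))}$. Under the kernel $\nu(s'\mid s,a)$ this event has probability tending to one, and on it the log likelihood ratio is $N(K(\nu)+O_\nu(\eta))$.

**Part 1.** For $\xi>0$, consider the profiles whose two slacks are everywhere at least $-\xi$. They form a bounded convex subset of $L^2$, closed by Fatou's lemma and hence weakly compact. If all these nested sets were nonempty, a common element would give $\Delta_\beta\ge0$. So for some $\varepsilon>0$, no profile keeps both slacks at least $-4\varepsilon$.

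Take a grid with mesh and $w_k$ at most a small $\delta$. Define $\hat\sigma_r$ by (3), using the observed types and integrating from $w_k$. Say that $r$ *passes* if $\hat\sigma_r(w_j)\ge-2\varepsilon$ for every $j$.

Suppose $r$ is true, and condition on the history through block $j$. By Lemma 1, the continuation's normalizing constant is at least $\exp\{-H\int_0^{w_j}\mathrm{hi}_r-o(H)\}$. By (T1) and (7), any specified sequence of remaining types then has selected probability at most $e^{H(\hat\sigma_r(w_j)+\varepsilon)}$. There are polynomially many sequences, so $r$ passes with probability $1-e^{-\Omega(H)}$. The same holds for $r'$ when it is true.

Both rewards cannot pass. Each type has marginals agreeing within $O(1/H)$, so by compactness it is within $o(1)$ of a flow. Replace the types by these flows, and use a flow with $K=0$ on $(0,w_k]$. Since $K$ is bounded and uniformly continuous, the resulting profile would have both slacks everywhere at least $-2\varepsilon-O(\delta)-o(1)\ge-4\varepsilon$. The required test therefore chooses $r$ exactly when $r$ passes.

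**Part 2.** We build two loggers that enforce a common profile and then pace $u=r'-r$.

*Constants.* Choose $\alpha>0$ and a profile with both slacks at least $4\alpha w$. Let $D>\alpha$ bound the oscillations of $r$ and $r'$. Choose $\rho>0$ and $m$ with
$$[m-2\rho,m+2\rho]\subset(\mathrm{lo}_u(0),\mathrm{hi}_u(0)).$$
By Lemma 2 with small $\lambda,\mu$, any target in this interval can be met within $e^{-H^2}$, except with probability $e^{-c_1H}$.

Let $v\in(0,\beta)$ be small, as specified below, and put $v_0=\alpha v/D$. On $(v_0,\beta]$, approximate the profile in $L^1$ by a step function of positive flows, keeping both slacks at least $3\alpha v$ on $[v,\beta]$. Refine its partition to a grid of mesh $\delta$ that contains $v$ and ends at $v_0$. The mesh and a tolerance $\eta$ are chosen last. Write $\nu_j$ for the flow in block $j$.

*The loggers.* Logger $b$ has three phases.

1. While $w>v$, it plays $\nu_j(a\mid s)$ in block $j$ and checks that the resulting type is within $\eta$ of $\nu_j$. After a failed check, it switches permanently to a policy minimizing expected retention under $r$, up to a factor $e^{o(H)}$.
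2. While $v_0<w\le v$, it plays $\nu_j(a\mid s)$ without checks.
3. At the first time $T$ with $\beta\gamma^T\le v_0$, it begins pacing $u$ toward
$$m-\frac{X}{\beta\gamma^TH},\qquad X=\sum_{t<T}\beta\gamma^t(u_t-\bar u_t).$$

Here $\bar u_t=\langle\nu_j,u\rangle$ in phase 1. In phase 2, $\bar u_t$ is the average of $u$ under the current policy and the true kernel $P$. Logger $b'$ differs only in using $r'$ after a failed check.

Let $G$ be the event that all checks pass and pacing meets its target. The loggers agree on $G$. Since $\bar u_t$ is deterministic, $R_u$ is within $e^{-H^2}$ of a constant there. By (6) and symmetry, it remains to prove $q_{r,b}(G^c)\le e^{-\Omega(H)}$.

*Selection removes failed checks.* Condition on reaching a phase 1 block with upper endpoint $w$, with all earlier checks passed. By Lemma 1, the unnormalized future weight of failing this check is at most
$$\exp\Big\{-H\int_0^w\mathrm{hi}_r+O(\delta H)+o(H)\Big\}.$$
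The total future weight is at least that of following the profile within $\eta$ through phase 2. By (T2) and (7), this is at least
$$\exp\Big\{-H\int_{v_0}^w\Big[\langle\nu_z,r\rangle+\frac{K(\nu_z)}z\Big]dz-Hv_0\max r-O(\delta+\eta)H-o(H)\Big\}.$$
The same integrand contributes at least $v_0\min r$ on $(0,v_0]$. Thus the conditional failure probability is at most
$$\exp\{-H[\sigma_r(w)-Dv_0-O(\delta+\eta)-o(1)]\}\le e^{-\alpha vH}$$
for small $\delta,\eta$. The number of checks does not depend on $H$.

*Pacing succeeds.* If all checks pass, phase 1 contributes at most $\rho v_0H/2$ to $|X|$ for small $\delta,\eta$.

For phase 2, irreducibility and compactness bound the centered solutions of Poisson's equation for $u$ uniformly over stationary policies. Under $\mathbb P_b$, its contribution is therefore $O(1)$ plus a martingale with $H\log(D/\alpha)+O(1)$ increments. Each increment is at most $v$ times a constant depending only on $P,u$. By Azuma's inequality, this contribution exceeds $\rho v_0H$ in absolute value with probability at most $e^{-c_2H}$. Because $v_0/v=\alpha/D$ is fixed, $c_2>0$ depends on neither $v$ nor the grid.

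Outside that event, the target is within $2\rho$ of $m$. Conditional on phase 1, selection increases probabilities by a factor of at most $e^{DvH}$. Choosing $v<\min\{c_1,c_2\}/D$ makes both remaining error probabilities exponentially small. □

### A.4 Proofs of Theorem 3 and Proposition 1

We locate a level at which upward and downward deviations are equally costly, then use it in both bounds. Take $u=r$ in the lemmas.

**The balancing level.** No $g_\pi$ is constant, since that would give $\mathrm{lo}(\infty)\le\mathrm{hi}(\infty)$. By analyticity, each is strictly increasing. Hence $\int_0^\beta(\mathrm{hi}-\mathrm{lo})$ is strictly concave in $\beta$ and eventually negative. This shows that $\beta_c$ exists and is positive exactly when $r$ is controllable. Monotonicity of the running averages of $\mathrm{hi}$ and $\mathrm{lo}$ shows that (5) is positive exactly when $\beta<\beta_c$.

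For $\beta\ge0$, define
$$J_+(m)=\sup_{\lambda>\beta}\int_0^\lambda(m-\mathrm{lo}),\qquad J_-(m)=\sup_{\mu>\beta}\int_0^\mu(\mathrm{hi}-m).$$
The fraction in (5) equals $\max_m\psi(m)$, so $C_\beta=\sup_m\min\{J_+(m),J_-(m)\}$. The function $J_+$ is nondecreasing and convex, and is finite for $m<\mathrm{lo}(\infty)$.

It diverges at that endpoint. Indeed, take $\pi$ attaining $\mathrm{lo}(\infty)$. The function $\lambda(g_\pi(\infty)-g_\pi(\lambda))$ is positive and concave on $(0,\infty)$, hence nondecreasing. So $\mathrm{lo}(\infty)-\mathrm{lo}(\lambda)\ge c/\lambda$ for $\lambda\ge1$, and monotone convergence applies. The symmetric statements hold for $J_-$. Consequently,
$$J_+(m_*)=J_-(m_*)=C_\beta<\infty\quad\text{for some }m_*\in(\mathrm{hi}(\infty),\mathrm{lo}(\infty)).$$

**Lower bound.** Suppose $C_\beta>0$. For small $\varepsilon$, choose $\lambda,\mu>\beta$ with $\psi(m_*)>C_\beta-\varepsilon$. Apply Lemma 2 with $\beta'=\beta$, and let $G=\{|R_r-m_*|\le e^{-H^2}\}$. Then $\mathbb E_be^{\pm\beta H(R_r-m_*)}=1+o(1)$ and
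$$q_{\pm r,b}(G^c)\le2e^{-H(C_\beta-2\varepsilon)}.$$
Equation (6) gives the lower bound.

**Upper bound.** Take upper and lower probes $L_\pm$ at
$$y_+=\max\{m_*,\mathrm{lo}(\beta)\}+\eta,\qquad y_-=\min\{m_*,\mathrm{hi}(\beta)\}-\eta.$$
As $\eta\to0$, we have $I(y_+)-\beta(y_+-m_*)\to J_+(m_*)$. The limit is $I(m_*)$ when $m_*\ge\mathrm{lo}(\beta)$, and $\int_0^\beta(m_*-\mathrm{lo})$ otherwise. The lower probe is symmetric. Thus, for small $\eta$ and probe tolerance $\varepsilon/3$,
$$f_\pm=L_\pm\exp\{-H(\beta|y_\pm-m_*|+C_\beta+\varepsilon)\}\le\tfrac12.$$

Let each of $n=\lceil e^{H(C_\beta+2\varepsilon)}\rceil$ trajectories vote for $r$ with probability $f_-$, vote for $-r$ with probability $f_+$, and otherwise abstain. Follow the first vote. If all abstain, choose $r$ exactly when the first trajectory has $R_r<m_*$.

Under $q=q_{r,b}$, write $Z=\mathbb E_be^{-\beta H(R_r-m_*)}$. Then
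$$\mathbb E_qf_-\ge\frac{e^{-H(C_\beta+\varepsilon)}}{2Z},\qquad \mathbb E_qf_+\le2e^{-2\beta\eta H}\,\mathbb E_qf_-,\qquad q(R_r\ge m_*)\le\frac1Z.$$
The error is therefore at most
$$2e^{-2\beta\eta H}+\min\big\{\exp(-e^{\varepsilon H}/(2Z)),\ 1/Z\big\},$$
which tends to zero uniformly in $Z$. The case of $-r$ is symmetric.

**Above the threshold.** If $\beta>\beta_c$, choose $m$ with $\int_0^\beta\mathrm{hi}<\beta m<\int_0^\beta\mathrm{lo}$. Lemma 1 gives
$$q_{r,b}(R_r\ge m)\le1/\mathbb E_be^{-\beta H(R_r-m)}\le e^{-\Omega(H)},$$
and likewise $q_{-r,b}(R_r\le m)\le e^{-\Omega(H)}$. □

**Proof of Proposition 1.** Build the lower-bound loggers $b_1,b_2$ with targets $m_1=m_*$ and $m_2=m_*+\eta$. For small $\eta$ and tolerances, both satisfy $\mathrm{TV}(q_{r,b_i},q_{-r,b_i})\le e^{-H(C_\beta-\varepsilon)}$. Choose mixtures $b,b'$ of them so that
$$q_{r,b}=\tfrac12(q_{r,b_1}+q_{r,b_2}),\qquad q_{-r,b'}=\tfrac12(q_{-r,b_1}+q_{-r,b_2}).$$
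Mixing preserves both the total variation bound and the lower bound on action probabilities.

The normalizer of $q_{\pm r,b_i}$ is $(1+o(1))e^{\mp\beta Hm_i}$. Hence $q_{-r,b}$ has mixture weights proportional to $(1+o(1))e^{2\beta Hm_i}$, and its return concentrates at $m_2$. Given $b$, choose $r$ exactly when one of three returns is below $(m_1+m_2)/2$. The error is at most $1/8+o(1)$. The case of $b'$ is symmetric. □

### A.5 Proof of Theorem 4

Pacing gives the lower bound. For the upper bound, we discard an initial segment so that the selection weights become bounded, then compare probes.

**Lower bound.** For a conflicting pair, $u=r_{\theta'}-r_\theta$ is controllable, so $C_0(u)>0$. Lemma 2 with $\beta'=0$ gives a logger that misses a fixed $u$-target with probability at most $e^{-H(C_0(u)-\varepsilon)}$. Selection under either reward multiplies this by at most $e^{\beta DH}$. Apply (6) and take the supremum over pairs.

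**Upper bound.** Discard the steps before the first $t$ with $\kappa:=\beta H\gamma^t\le1$. The hypothesis keeps $\kappa$ bounded away from zero. By the mixture and continuation facts, the remaining trajectory has law $e^{-\kappa R_{r_*}}d\mathbb P_{\tilde b}/Z$. Here $r_*$ is the true reward, $\tilde b$ is some logger, and $Z\asymp1$.

Fix a conflicting pair, with difference $u=r_{\theta'}-r_\theta$ and midpoint $\bar r$. Let $m_*$ be the balancing level for $u$ at strength zero. For small $\eta$, the probes $L_\pm$ at $m_*\pm\eta$ are bounded by $M=e^{H(C_0(u)+\varepsilon)}$. Set
$$Y=(L_+-L_-)\,e^{\kappa R_{\bar r}}.$$
If $\|r_*-r_\theta\|_\infty<\eta/4$, then $R_{\bar r}-R_{r_*}$ is within $\eta/4$ of $R_u/2$. Therefore
$$\mathbb EY\ge Z^{-1}e^{\kappa m_*/2}\big[(1-o(1))e^{\kappa\eta/4}-e^{-\kappa\eta/4}\big]\ge c>0.$$
If $\|r_*-r_{\theta'}\|_\infty<\eta/4$, then similarly $\mathbb EY\le-c$. Also $\mathbb EY^2=O(M)$, because $\mathbb E_{\tilde b}L_\pm\le1$. By Chebyshev's inequality, the sign of the mean of $\lceil Me^{\varepsilon H}\rceil$ samples distinguishes these two neighborhoods with error $o(1)$.

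Uniqueness makes $\theta\mapsto\pi_\theta$ locally constant, so the conflicting pairs form a compact set. Cover it by finitely many products of such neighborhoods. Run each test and eliminate its losing neighborhood. With probability $1-o(1)$, the true parameter survives and every parameter conflicting with it is eliminated. Output the policy of any survivor.

This gives exponent at most $C_*+2\varepsilon$. The finite cover also gives a finite exponent, so the lower bound at $\beta=1/H$ implies $C_*<\infty$. □
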